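\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\vt}{\vartheta}
\newcommand{\law}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator{\tr}{tr}

\title{Efficient Drift Estimation of the Mixed Sub-fractional Ornstein--Uhlenbeck Process and a Sharp Risk Bound for General Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
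\maketitle

\begin{abstract}
We estimate the drift $\vt>0$ of a continuously observed mixed sub-fractional Ornstein--Uhlenbeck process. For every $H\in(0,1)$ we prove that the model is locally asymptotically normal and that the maximum likelihood estimator is efficient, with rate $\sqrt T$ and limit variance $2\vt$. Its Kolmogorov distance to the normal law is $(\pi e\vt T)^{-1/2}+O(T^{-1})$. We also give an efficient estimator in closed form. This answers a question of Cai, Wang and Xiao, whose least squares estimator loses the rate $\sqrt T$ when $H\ge3/4$. We then allow any continuous Gaussian noise of subexponential growth for which the likelihood exists, without any form of stationarity. The maximum likelihood estimator remains strongly consistent, and its mean square error is at most $(2\vt+o(1))/T$. We characterize the case of equality.
\end{abstract}

\section{Introduction}

The sub-fractional Brownian motion (sfBm) $S^H$ has the self-similarity and the path regularity of the fractional Brownian motion (fBm), but its increments are not stationary. Adding an independent Brownian motion $W$ gives the mixed sub-fractional Brownian motion (msfBm) $\xi=W+S^H$. The associated Ornstein--Uhlenbeck (msfOU) process solves
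\begin{equation}\label{eq:OU}
dX_t=-\vt X_t\,dt+d\xi_t,\qquad X_0=0 .
\end{equation}
The problem is to estimate $\vt>0$ from $(X_t)_{0\le t\le T}$.

Cai, Wang and Xiao \cite{CWX} studied the least squares estimator (LSE) for $H>1/2$, following \cite{HN10,HNZ}. Their main results are strong consistency and a limit theorem with three regimes. The rate is $\sqrt T$ for $H<3/4$, $\sqrt{T/\log T}$ for $H=3/4$, and $T^{2-2H}$, with a non-Gaussian limit, for $H>3/4$. They asked for an estimator with one rate and one variance for all $H$. They also left open local asymptotic normality (LAN) and the asymptotic normality of the maximum likelihood estimator (MLE).

Other work on noises with non-stationary increments mostly concerns least squares and moment estimators. Douissi, Es-Sebaiy and Viens \cite{DEV} obtained Berry--Esseen bounds for sub-fractional and bifractional noise. Chen and Zhou \cite{CZ} treated a class of perturbations of the fBm, with a central limit theorem for $1/2<H<3/4$. Tudor and Yoshida \cite{TY} expanded the law of an estimator of this family in the fractional model.

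The MLE is known to have the limit $\mathcal N(0,2\vt)$ for the fBm \cite{KL,BK} and for the mixed fBm \cite{CK}. Both have stationary increments, and the proof in \cite{CK} uses the resulting time symmetry of the fundamental martingale kernel. For the sfBm, Prakasa Rao \cite{PR} derived a central limit theorem and a Berry--Esseen bound for the MLE, assuming the convergence of the normalized observed information. For Brownian noise the optimal Berry--Esseen order is $T^{-1/2}$ \cite{KP}.

We answer the questions of \cite{CWX} for all $H\in(0,1)$. The model is LAN, and the MLE $\hat\vt_T$ is strongly consistent and efficient (Theorems \ref{th:cons} and \ref{th:asym}). Moreover
$$
\Pb\Big(\sqrt{\tfrac{T}{2\vt}}\,(\hat\vt_T-\vt)\le x\Big)=\Phi(x)-\frac{(1+x^2)\varphi(x)}{\sqrt{2\vt T}}+O(T^{-1})
$$
uniformly in $x$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. Theorem \ref{th:practical} gives an efficient estimator in closed form. Theorem \ref{th:general} shows that strong consistency and the bound
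$$
\limsup_{T\to\infty}T\,\E(\hat\vt_T-\vt)^2\le2\vt
$$
need no structure of the covariance at all. They hold, for instance, for $\xi=W+G$, where $G$ is any independent continuous centered Gaussian process starting at $0$ whose variance grows subexponentially. In this sense Brownian motion is a least favourable noise.

The proofs do not use the fundamental martingale. They compare the stable model $\vt$ with the explosive model $-\vt$. The Kullback--Leibler divergence between the two is exactly $2\vt^2$ times the Fisher information. The end point $X_T$ alone contributes about $\vt T$ to it, which gives a general lower bound on the information. For the msfBm everything else contributes $O(1)$. The tools are classical: Volterra operators \cite{GK}, the change of measure behind Stein's lemma in hypothesis testing, and the method of mixtures for self-normalized variables \cite{PKL}.

\begin{remark}
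As in \cite{CWX}, the law of the noise is known and the observation is continuous. We do not study estimation when $\vt\le0$.
\end{remark}

Section \ref{sec:pre} constructs the likelihood. Section \ref{sec:est} states the results for the msfOU process, and Section \ref{sec:gen} those for a general noise. The theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

A \emph{noise} is a centered Gaussian process $(\xi_t)_{t\ge0}$ with continuous paths and $\xi_0=0$. The letter $C$ denotes constants that do not depend on $T$. Almost sure limits are proved with $T$ restricted to an arbitrary countable set, so they hold for separable versions.

\subsection{Wiener integrals and sub-fractional Brownian motion}

Let $\cE_T$ be the space of piecewise $C^1$ functions on $[0,T]$, with finitely many jumps allowed, extended by zero. For $f\in\cE_T$ define $\xi(f)=\int_0^Tf\,d\xi$ by integration by parts, and put $\|f\|^2=\E\,\xi(f)^2$. Let $\cH_T$ be the completion of $\cE_T$ modulo null elements. Then $\xi$ extends to an isonormal process on $\cH_T$.

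The sfBm can be written as $S^H_t=(B^H_t+B^H_{-t})/\sqrt2$ with a two-sided fBm $B^H$, and $S^{1/2}$ is a Brownian motion. We consider the \emph{sub-fractional mixtures}
\begin{equation}\label{eq:mix}
\xi=\sum_{i=1}^m a_iS^{H_i},\qquad a_i>0,\quad H_i\in(0,1),
\end{equation}
with independent terms. They include the msfBm and the pure sfBm. Put $c_H=\Gamma(2H+1)\sin\pi H$ and
$$
w(\lambda)=\sum_{i=1}^m a_i^2c_{H_i}|\lambda|^{1-2H_i},\qquad
\|f\|_\circ^2=\frac1{2\pi}\int_\R|\hat f(\lambda)|^2w(\lambda)\,d\lambda ,
$$
where $\hat f(\lambda)=\int e^{i\lambda t}f(t)\,dt$. For the msfBm, $w(\lambda)=1+c_H|\lambda|^{1-2H}$.

By the spectral representation of the fBm, $\|f\|_\circ^2$ is the variance of the integral of $f$ against $\sum a_iB^{H_i}$. Let $f^{\rm odd}$ be the odd extension of $f\in\cE_T$, and let $\cS f(\lambda)=\sqrt{2/\pi}\int_0^Tf(t)\sin\lambda t\,dt$. Then
\begin{equation}\label{eq:sine}
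\|f\|^2=\tfrac12\|f^{\rm odd}\|_\circ^2=\int_0^\infty\cS f(\lambda)^2\,w(\lambda)\,d\lambda .
\end{equation}
For every $H\in(0,1)$,
$$
\E S^H_tS^H_s-\E B^H_tB^H_s=-H(2H-1)\int_0^t\!\!\int_0^s(u+v)^{2H-2}du\,dv .
$$
Writing $(u+v)^{2H-2}$ as a Laplace transform, we get
\begin{equation}\label{eq:laplace}
\|f\|^2=\|f\|_\circ^2-\sum_{i=1}^m\beta_i\int_0^\infty\tilde f(r)^2\,r^{1-2H_i}dr,\qquad \tilde f(r)=\int_0^Te^{-rt}f(t)\,dt,
\end{equation}
where $\beta_i=a_i^2H_i(2H_i-1)/\Gamma(2-2H_i)$.

\subsection{Quadratic functionals}

Let $\xi$ be any noise, $(e_j)$ an orthonormal basis of $\cH_T$, and $K$ a Hilbert--Schmidt operator on $\cH_T$. Define
$$
\sN(K)=\sum_j\big(\xi(e_j)\xi(Ke_j)-\langle e_j,Ke_j\rangle\big),\qquad \sQ(K)=\sum_j\xi(Ke_j)^2 .
$$
The series converge in $L^2$ and do not depend on the basis. We have
\begin{equation}\label{eq:NQ}
\sN(K)=\sN(K^*),\qquad \E\,\sN(K)^2=\|K\|_\HS^2+\tr K^2,\qquad \sQ(K)=\|K\|_\HS^2+\sN(KK^*).
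\end{equation}
Also $\sQ(K)=\sum s_j^2Z_j^2$, where the $s_j$ are the singular values of $K$ and the $Z_j$ are independent standard normal variables.

An operator is \emph{quasi-nilpotent} if its complex spectrum is $\{0\}$. We use four standard facts.
\begin{enumerate}[(F1)]
\item On the sum of the Wiener chaoses of order at most two, all $L^p$ norms, $1\le p<\infty$, are equivalent, with constants depending only on $p$ \cite[Chapter 5]{Janson}.
\item The Carleman determinant $\det_2(\Id+K)=\prod(1+\lambda_j)e^{-\lambda_j}$, taken over the eigenvalues of $K$, satisfies
$$
{\det}_2\big((\Id+K_1)(\Id+K_2)\big)={\det}_2(\Id+K_1)\,{\det}_2(\Id+K_2)\,e^{-\tr K_1K_2}.
$$
If $K$ is Hilbert--Schmidt and quasi-nilpotent, then $\det_2(\Id+hK)=1$ for all $h$, and $\tr K^2=\tr K^3=0$ by Lidskii's theorem \cite[Chapters 3 and 9]{Simon}.
\item If $K$ is Hilbert--Schmidt and $\Id+K$ is invertible, then $|\det_2(\Id+K)|\,e^{-\sN(K)-\sQ(K)/2}$ is a probability density. Under the corresponding measure, $f\mapsto\xi(f+Kf)$ is isonormal \cite[Section 6.4]{Bog}.
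\item A compact quasi-nilpotent operator $K$ is Hilbert--Schmidt if $K+K^*$ is. This is the theorem of Sakhnovich and Matsaev, see \cite{GK}.
\end{enumerate}

\subsection{The likelihood}

For $\vt\in\R$, let $\Pb_\vt^T$ be the law on $C[0,T]$ of the solution of \eqref{eq:OU}. For $z\in\mathbb C$ put
$$
A_zf(s)=\int_s^Te^{-z(t-s)}f(t)\,dt,\qquad 0\le s\le T .
$$
Thus $g=A_zf$ is the continuous solution of $zg-g'=f$, $g(T)=0$. It follows that, on $\cE_T$,
\begin{equation}\label{eq:res}
\int_0^Tf(t)X_t\,dt=\xi(A_\vt f),\qquad (\Id+hA_z)^{-1}=\Id-hA_{z+h}.
\end{equation}

\begin{defn}
A noise is \emph{regular} if, for each $T>0$, the laws $\Pb^T_\vt$, $\vt\in\R$, are mutually equivalent.
\end{defn}

\begin{lem}\label{lem:lik}
A noise is regular if and only if, for each $T$, the map $A_z$ induces a Hilbert--Schmidt operator on $\cH_T$ for some real $z$. In that case every $A_\vt$ is Hilbert--Schmidt and quasi-nilpotent, and under $\Pb_\vt^T$
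\begin{equation}\label{eq:lik}
L_T(h):=\frac{d\Pb^T_{\vt+h}}{d\Pb^T_\vt}=\exp\Big(-hN_T-\frac{h^2}2Q_T\Big),\qquad N_T=\sN(A_\vt),\quad Q_T=\sQ(A_\vt).
\end{equation}
\end{lem}

\begin{proof}
Suppose first that $A_z$ induces a compact operator. By \eqref{eq:res}, $\Id+hA_z$ has dense range in the complexification of $\cH_T$ for every $h\in\mathbb C$. By the Fredholm alternative it is invertible, so $A_z$ is quasi-nilpotent.

If $A_z$ is Hilbert--Schmidt, then so is $A_{z+h}=A_z(\Id+hA_z)^{-1}$. By (F2) and (F3), the exponential in \eqref{eq:lik} is a density under which
$$
f\mapsto\xi(f+hA_\vt f)=\int_0^Tf\,dX+(\vt+h)\int_0^TfX\,dt
$$
is isonormal. Taking $f=\mathbf 1_{[0,t]}$ shows that $X$ then has law $\Pb^T_{\vt+h}$. This proves \eqref{eq:lik} and regularity.

Conversely, let the noise be regular. The functional $\int f\,dX+h\int fX\,dt$ has variance $\|f\|^2$ under $\Pb_h^T$ and $\|f+hA_0f\|^2$ under $\Pb_0^T$. By the Feldman--H\'ajek theorem \cite[Section 6.4]{Bog}, the difference is the quadratic form of a Hilbert--Schmidt operator on $\cH_T$. Adding and subtracting the cases $h=\pm1$ shows that $A_0$ is compact and that $A_0+A_0^*$ is Hilbert--Schmidt. The first paragraph and (F4) finish the proof.
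\end{proof}

By \eqref{eq:NQ} and (F2), the Fisher information is
$$
I_T:=\E N_T^2=\E Q_T=\|A_\vt\|_\HS^2 .
$$
For a sub-fractional mixture we also introduce the statistic
\begin{equation}\label{eq:J}
J_T=\frac2\pi\int_0^\infty\Big(\int_0^TX_t\sin\lambda t\,dt\Big)^2\frac{d\lambda}{w(\lambda)} .
\end{equation}

\begin{lem}\label{lem:reg}
The sum $W+G$ of a Brownian motion and an independent noise is regular. Every sub-fractional mixture is regular and satisfies $Q_T\le J_T$.
\end{lem}

\begin{proof}
Fix $\vt>0$. Suppose that $(\int_0^T fX\,dt)^2\le\|f\|^2\,Y$ for all $f\in\cE_T$, where $\E Y<\infty$. Then $A_\vt$ is bounded. Optimizing over the span of a finite orthonormal system $(e_j)$ in $\cE_T$ gives $\sum_j\xi(A_\vt e_j)^2\le Y$. Hence $A_\vt$ is Hilbert--Schmidt and $Q_T\le Y$.

For $W+G$ we have $\|f\|\ge\|f\|_{L^2}$, so we may take $Y=\int_0^TX_t^2dt$. For a mixture, Parseval's identity, the Cauchy--Schwarz inequality and \eqref{eq:sine} allow $Y=J_T$. The direct computation in Lemma \ref{lem:J} below shows that $\E J_T<\infty$.
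\end{proof}

\section{Efficient estimation of the drift for the msfOU process}\label{sec:est}

In this section $\vt>0$ and $\xi$ is a sub-fractional mixture \eqref{eq:mix}, for example $W+S^H$ with any $H\in(0,1)$. All $O(\cdot)$ terms refer to $T\to\infty$ and are uniform for $\vt$ in compact subsets of $(0,\infty)$.

\subsection{Maximum likelihood estimator}

Choose an orthonormal basis $(e_j)$ of $\cH_T$ inside $\cE_T$. Maximizing \eqref{eq:lik}, with reference measure $\Pb_0^T$ or $\Pb^T_\vt$, gives
\begin{equation}\label{eq:mle}
\hat\vt_T=-\frac{\sum_j\big(\int_0^Te_j\,dX\int_0^Te_jX\,dt-\langle e_j,A_0e_j\rangle\big)}{\sum_j\big(\int_0^Te_jX\,dt\big)^2}=\vt-\frac{N_T}{Q_T}.
\end{equation}
The series in the numerator converges in probability under every $\Pb_\vt^T$. Unlike the Skorohod form of the LSE, the middle expression does not involve $\vt$.

\begin{thm}\label{th:cons}
As $T\to\infty$, $\hat\vt_T\to\vt$ almost surely.
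\end{thm}

\begin{thm}\label{th:asym}
\begin{enumerate}[(a)]
\item We have $I_T=T/(2\vt)+O(1)$, and the model is LAN: for each $u\in\R$,
$$
\log L_T(u/\sqrt T)=-u\frac{N_T}{\sqrt T}-\frac{u^2}{4\vt}+o_\Pb(1),\qquad \frac{N_T}{\sqrt T}\law\mathcal N\Big(0,\frac1{2\vt}\Big).
$$
\item We have $\sqrt T(\hat\vt_T-\vt)\law\mathcal N(0,2\vt)$ with convergence of all moments, and $T\,\E(\hat\vt_T-\vt)^2=2\vt+O(T^{-1/2})$.
\item Uniformly in $x\in\R$,
\begin{equation}\label{eq:edge}
\Pb\Big(\sqrt{\tfrac T{2\vt}}\,(\hat\vt_T-\vt)\le x\Big)=\Phi(x)-\frac{(1+x^2)\varphi(x)}{\sqrt{2\vt T}}+O(T^{-1}).
\end{equation}
In particular, the Kolmogorov distance to $\Phi$ equals $(\pi e\vt T)^{-1/2}+O(T^{-1})$.
\end{enumerate}
\end{thm}

By (a) and H\'ajek's theorem \cite[Theorem II.12.1]{IH}, every family of estimators $\check\vt_T$ satisfies
\begin{equation}\label{eq:hajek}
\lim_{\delta\downarrow0}\liminf_{T\to\infty}\sup_{|\vt'-\vt|<\delta}T\,\E_{\vt'}(\check\vt_T-\vt')^2\ge2\vt .
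\end{equation}
By (b) the MLE attains this bound. The correction term in \eqref{eq:edge} does not depend on $H$. It has the form found by Phillips \cite{Phillips} for the first order autoregression with independent Gaussian errors.

\begin{remark}
For $H\ge3/4$, Theorem \ref{th:asym} improves the rate of \cite{CWX}. For $1/2<H<3/4$ it improves the variance, but the formula printed in \cite{CWX} must first be corrected. That formula tends to $\vt$ as $H\downarrow1/2$, whereas the Brownian value is $2\vt$. Its derivation leaves out the mixed integral $T^{-1/2}\iint e^{-\vt|t-s|}dW_t\,dS^H_s$, whose variance tends to
$$
\E\Big(\int_\R e^{-\vt|s|}dB^H_s\Big)^2=4H^2\Gamma(2H)\vt^{-2H}.
$$
With this term restored, the formula becomes
$$
\bar\sigma_H^2=\frac{2\vt^2}{\pi p(\vt)^2}\int_0^\infty\frac{w(\lambda)^2\,d\lambda}{(\vt^2+\lambda^2)^2},\qquad
p(\vt)=\frac1\pi\int_0^\infty\frac{w(\lambda)\,d\lambda}{\vt^2+\lambda^2}=\frac1{2\vt}+\frac{H\Gamma(2H)}{\vt^{2H}} .
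$$
The Cauchy--Schwarz inequality, applied to the integral for $p'$, gives $\bar\sigma_H^2\ge2\vt\,(\vt p'/p)^2>2\vt$. This remark is not used below.
\end{remark}

\subsection{A practical efficient estimator}

To compute \eqref{eq:mle} one must invert the covariance of the noise on $[0,T]$. Whittle's idea of dividing a periodogram by a spectral density avoids this. In view of \eqref{eq:sine}, we use the sine periodogram and set
$$
\vt_T^*=\frac T{2J_T}.
$$
For the msfOU process this reads
$$
\vt^*_T=\frac{\pi T}4\left(\int_0^\infty\frac{\big(\int_0^TX_t\sin\lambda t\,dt\big)^2}{1+\Gamma(2H+1)\sin(\pi H)\,\lambda^{1-2H}}\,d\lambda\right)^{-1}.
$$
It requires no stochastic integral, no integral equation and no numerical inversion.

\begin{thm}\label{th:practical}
For every $p\ge1$,
$$
\|\vt_T^*-\hat\vt_T\|_{L^p}=O(T^{-1}\log^2T).
$$
Hence $\sqrt T(\vt^*_T-\vt)\law\mathcal N(0,2\vt)$ with convergence of all moments, and $\vt_T^*$ attains the bound \eqref{eq:hajek}. For $\xi=W+S^H$, also $\vt^*_T\to\vt$ almost surely.
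\end{thm}

\section{General Gaussian case}\label{sec:gen}

Formula \eqref{eq:mle} defines the MLE for every regular noise that does not vanish identically on $[0,T]$. We add only the growth condition
\begin{equation}\label{eq:growth}
\limsup_{t\to\infty}\,t^{-1}\log\E\xi_t^2\le0 .
\end{equation}

\begin{thm}\label{th:general}
Let $\xi\not\equiv0$ be a regular noise satisfying \eqref{eq:growth}, and let $\vt>0$.
\begin{enumerate}[(a)]
\item Almost surely, $\liminf_{T\to\infty}Q_T/T\ge1/(2\vt)$ and $\hat\vt_T\to\vt$.
\item For every $p\ge1$, $\limsup_{T\to\infty}\E|\sqrt T(\hat\vt_T-\vt)|^p<\infty$. Moreover
$$
\limsup_{T\to\infty}T\,\E(\hat\vt_T-\vt)^2\le2\vt .
$$
\item The following three statements are equivalent:
$$
\frac{I_T}T\to\frac1{2\vt};\qquad \sqrt T(\hat\vt_T-\vt)\law\mathcal N(0,2\vt);\qquad T\,\E(\hat\vt_T-\vt)^2\to2\vt .
$$
They imply the LAN expansion of Theorem \ref{th:asym}(a).
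\end{enumerate}
\end{thm}

By Lemma \ref{lem:reg}, the theorem applies to $W+G$ for every independent noise $G$ satisfying \eqref{eq:growth}. Examples of $G$ are the bifractional and the Riemann--Liouville processes, with any parameters.

\begin{remark}
Condition \eqref{eq:growth} is sharp. If $\xi_t=\int_0^te^{as}dW_s$ with $a>0$, then $e^{-at}X_t$ is a classical Ornstein--Uhlenbeck process with drift $\vt+a$. The limit risk is then $2(\vt+a)$.

The inequality in (b) can be strict. Let $\xi_t=\int_0^t\sigma(s)dW_s$, with $\sigma$ continuous, positive, periodic and non-constant. Then $I_T/T\to\int_0^\infty e^{-2\vt u}\rho(u)\,du$, where $\rho(u)$ is the mean of $\sigma^2(t-u)/\sigma^2(t)$ over a period. By Jensen's inequality this limit exceeds $1/(2\vt)$. Step 4 of the proof then gives strict inequality.
\end{remark}

\section{Appendix}

\subsection{Auxiliary lemmas}

From now on $\vt>0$ and $A=A_\vt$. The first lemma is a standard Edgeworth bound, which we prove in the form needed.

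\begin{lem}\label{lem:edge}
Let $M$ be symmetric, with $2\|M\|_\HS^2=1$ and $\|M\|_\op\le\delta$. Put $\kappa=8\tr M^3$. Then $|\kappa|\le4\delta$ and, for an absolute constant $C$,
$$
\sup_z\Big|\Pb(\sN(M)\le z)-\Phi(z)+\frac\kappa6(z^2-1)\varphi(z)\Big|\le C\delta^2 .
$$
\end{lem}

\begin{proof}
We have $|\kappa|\le4\|M\|_\op\le4$, so we may assume $\delta\le1/4$. Let $\lambda_j$ be the eigenvalues of $M$. The characteristic function of $\sN(M)$ is $\psi(t)=\prod e^{-i\lambda_jt}(1-2i\lambda_jt)^{-1/2}$.

For $|t|\le1/(8\delta)$ we have $\log\psi(t)=-t^2/2+r(t)$, where $r(t)=\sum_{k\ge3}(2it)^k\tr M^k/(2k)$. Since $|\tr M^k|\le\delta^{k-2}/2$, we get $|r(t)|\le t^2/9$ and $r(t)=\kappa(it)^3/6+O(\delta^2t^4)$. Therefore
$$
\big|\psi(t)-e^{-t^2/2}(1+\kappa(it)^3/6)\big|\le C\delta^2(t^4+t^6)e^{-t^2/4}.
$$
For all $t$, concavity of the logarithm gives
$$
|\psi(t)|=\prod(1+4\lambda_j^2t^2)^{-1/4}\le(1+4\delta^2t^2)^{-1/(8\delta^2)}.
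$$
Together these bounds give $\int_\R|\psi(t)-e^{-t^2/2}(1+\kappa(it)^3/6)|\,|t|^{-1}dt\le C\delta^2$. Fourier inversion completes the proof.
\end{proof}

The next two lemmas concern a sub-fractional mixture. Their constants are uniform for $\vt$ in compact subsets of $(0,\infty)$.

\begin{lem}\label{lem:J}
For all $T>0$, $\ \E J_T\le T/(2\vt)+C\log^2(2+T)$.
\end{lem}

\begin{proof}
For $\lambda,\mu>0$ let
$$
k(\lambda,\mu)=\frac2\pi\iint_{0<s<t<T}e^{-\vt(t-s)}\sin\lambda t\,\sin\mu s\,ds\,dt .
$$
By \eqref{eq:sine} and \eqref{eq:res}, $\E J_T=\iint k^2\,w(\mu)/w(\lambda)\,d\mu\,d\lambda$. By Plancherel's theorem,
$$
\iint k^2\,d\mu\,d\lambda=\iint_{0<s<t<T}e^{-2\vt(t-s)}ds\,dt\le\frac T{2\vt}.
$$
The ratio $w(\mu)/w(\lambda)$ is a convex combination of the numbers $(\mu/\lambda)^{1-2H_i}$. So it suffices to show, for fixed $|\gamma|<1$, that
\begin{equation}\label{eq:goal}
\iint k^2\,|(\mu/\lambda)^\gamma-1|\,d\mu\,d\lambda\le C\log^2(2+T).
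\end{equation}
From $\int_s^Te^{-\vt(t-s)}e^{i\lambda t}dt=(e^{i\lambda s}-e^{i\lambda T}e^{-\vt(T-s)})/(\vt-i\lambda)$ we obtain
$$
k(\lambda,\mu)^2\le\frac C{1+\lambda^2}\Big(\min\big(T,|\lambda-\mu|^{-1}\big)^2+\frac1{1+\mu^2}\Big).
$$
The second term contributes a finite constant to \eqref{eq:goal}. After the substitution $\mu=\lambda x$, the first contributes
$$
C\int_0^\infty\frac{F(\lambda T)}{\lambda(1+\lambda^2)}\,d\lambda,\qquad F(y)=\int_0^\infty\min\big(y,|x-1|^{-1}\big)^2|x^\gamma-1|\,dx .
$$
Since $|x^\gamma-1|\le C|x-1|$ near $x=1$, we have $F(y)\le C\log(2y)$ for $y\ge1$. For $y\le1$, the inequality $\min(y,z)^2\le y^\eta z^{2-\eta}$ with $\eta=(1-|\gamma|)/2$ gives $F(y)\le Cy^\eta$. Splitting the integral at $\lambda=1/T$ proves \eqref{eq:goal}.
\end{proof}

The operator $U=\Id-2\vt A$ carries the model $\vt$ to the model $-\vt$. The key lemma says that it is close to an isometry and that it contracts exactly one direction exponentially.

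\begin{lem}\label{lem:key}
As $T\to\infty$,
$$
\|A\|_\op=O(1),\qquad \|UU^*-\Id\|_\HS=O(1),
$$
$$
I_T=\frac T{2\vt}+O(1),\qquad \tr(A^2A^*)=\frac T{4\vt^2}+O(\sqrt T).
$$
\end{lem}

\begin{proof}
\textbf{Step 1: norm estimates.} The Hilbert transform is bounded on $L^2(\R,|\lambda|^\gamma d\lambda)$ for $|\gamma|<1$ \cite{HMW}, hence on $L^2(w)$. So multiplication by $\mathbf 1_{\R_+}$ is bounded for $\|\cdot\|_\circ$. By translation invariance, multiplication by the indicator of an interval is bounded uniformly in the interval. Since $f=\mathbf 1_{\R_+}f^{\rm odd}$, \eqref{eq:sine} gives
$$
C^{-1}\|f\|_\circ\le\|f\|\le C\|f\|_\circ,\qquad f\in\cE_T .
$$
Let $k_+(t)=e^{-\vt t}\mathbf 1_{t>0}$ and $k_-(t)=k_+(-t)$. Convolution with $k_\pm$ has norm at most $1/\vt$ for $\|\cdot\|_\circ$. As $Af=\mathbf 1_{[0,T]}(k_-*f)$, we get $\|A\|_\op\le C$.

Put $v_0(t)=e^{-\vt t}$ and $v_1(t)=e^{-\vt(T-t)}$ on $[0,T]$. These are truncated translates of $k_\pm$, and $\int w(\lambda)^{\pm1}(\vt^2+\lambda^2)^{-1}d\lambda<\infty$. Using Parseval's identity for the second bound, we obtain
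\begin{equation}\label{eq:v}
\|v_j\|\le C,\qquad\Big|\int_0^Tv_jf\,dt\Big|\le C\|f\|,\qquad j=0,1 .
\end{equation}
Taking $f=v_j$ shows that, for $T\ge1$, both $\|v_j\|$ and the norm of the functional $f\mapsto\int v_jf$ are also bounded below. In the same way, for each $i$ and $r>0$,
\begin{equation}\label{eq:ftilde}
\tilde f(r)^2\le\|f\|_\circ^2\,\frac1{2\pi}\int_\R\frac{d\lambda}{w(\lambda)(r^2+\lambda^2)}\le Cr^{2H_i-2}\|f\|^2 .
\end{equation}

\textbf{Step 2: $U$ is almost isometric.} Let $f\in\cE_T$ satisfy $\int v_0f=0$. By \eqref{eq:v}, such functions are dense in a closed hyperplane of $\cH_T$. The function $g=Af$ vanishes at $0$ and at $T$, so its extension by zero is Lipschitz. On all of $\R$,
$$
f=\vt g-g',\qquad Uf=-(\vt g+g').
$$
Hence $|\widehat{Uf}|=|\hat f|$, and so $\|Uf\|_\circ=\|f\|_\circ$. Moreover $\tilde f(r)=(\vt-r)\tilde g(r)$ and $\widetilde{Uf}(r)=-(\vt+r)\tilde g(r)$. By \eqref{eq:laplace},
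$$
\|Uf\|^2-\|f\|^2=-\sum_i\beta_i\int_0^\infty\frac{4\vt\,r^{2-2H_i}}{(\vt+r)^2}\,\widetilde{Uf}(r)^2\,dr .
$$
This is an integral of rank one forms. By \eqref{eq:ftilde} and $\|U\|_\op\le C$, its Hilbert--Schmidt norm is at most $C\int_0^\infty(\vt+r)^{-2}dr\le C$. The operator $U^*U-\Id$ differs from its compression to the hyperplane by an operator of rank at most two and bounded norm. Thus $\|U^*U-\Id\|_\HS\le C$. Since $U$ is invertible, $UU^*$ is unitarily equivalent to $U^*U$, and the second assertion follows.

\textbf{Step 3: one small eigenvalue.} By \eqref{eq:res}, $U^{-1}=\Id+2\vt A_{-\vt}$. Writing $\int_s^T=\int_0^T-\int_0^s$ gives
$$
A_{-\vt}f=e^{\vt T}\Big(\int_0^Tv_1f\,dt\Big)v_0-\mathbf 1_{[0,T]}(k_+*f).
$$
By Step 1, $U^{-1}$ is the sum of an operator of norm at most $C$ and a rank one operator whose norm lies between $C^{-1}e^{\vt T}$ and $Ce^{\vt T}$. Let $(\mu_j)_{j\ge0}$ be the eigenvalues of $U^*U$. For large $T$ the smallest is $\mu_0=\|U^{-1}\|_\op^{-2}$, so
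$$
-\log\mu_0=2\vt T+O(1).
$$
On a hyperplane, $U$ is bounded below uniformly in $T$. The min-max principle therefore gives $C^{-1}\le\mu_j\le C$ for $j\ge1$.

\textbf{Step 4: the traces.} By (F2), $\det_2(U^*U)=\exp(-4\vt^2\|A\|_\HS^2)$. Taking logarithms and using Steps 2 and 3,
$$
4\vt^2I_T=\sum_{j\ge0}(\mu_j-1-\log\mu_j)=2\vt T+O(1)+O\Big(\sum_{j\ge1}(\mu_j-1)^2\Big)=2\vt T+O(1).
$$
Finally,
\begin{equation}\label{eq:UU}
UU^*-\Id=4\vt^2AA^*-2\vt(A+A^*).
\end{equation}
Multiply by $A$ and take the trace. Since $\tr A^2=0$,
$$
|4\vt^2\tr(A^2A^*)-2\vt I_T|\le\|UU^*-\Id\|_\HS\|A\|_\HS=O(\sqrt T).
$$
This gives the last assertion.
\end{proof}

\subsection{Proofs of the main theorems}

\subsubsection{Proof of Theorems \ref{th:cons} and \ref{th:general}}

By Lemma \ref{lem:reg}, Theorem \ref{th:cons} is a special case of Theorem \ref{th:general}(a). We prove Theorem \ref{th:general}. Fix $0<c<1/(2\vt)$.

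\medskip\noindent
\textbf{Step 1: the observed information is large.} We claim that, for some $\eta>0$,
\begin{equation}\label{eq:small}
\Pb(Q_T\le cT)\le Ce^{-\eta T}.
\end{equation}
By \eqref{eq:growth}, the integral $\Lambda(a)=\int_0^\infty e^{-as}\xi_s\,ds$ converges in $L^2$ for $a>0$. Take $t$ with $\E\xi_t^2>0$. Then $\E[\xi_t\Lambda(a)]$ is the Laplace transform of a nonzero continuous function, so its zeros are isolated. We can therefore choose $a$ close to $\vt$ such that, with $b=a+\vt$,
$$
\E\Lambda(a)^2>0\qquad\text{and}\qquad b^2c/2<a .
$$
When the drift parameter is $-a$,
$$
e^{-aT}X_T=e^{-aT}\xi_T+a\int_0^Te^{-as}\xi_s\,ds\longrightarrow a\Lambda(a)\quad\text{in }L^2 .
$$
When it is $\vt$, \eqref{eq:growth} gives $\E X_T^2\le e^{o(T)}$. Since $X_T$ is Gaussian, for $\varepsilon>0$ and large $T$ we get
\begin{equation}\label{eq:end}
\Pb^T_{-a}(|X_T|\le e^{\varepsilon T})\le Ce^{-(a-\varepsilon)T},\qquad \Pb^T_\vt(|X_T|>e^{\varepsilon T})\le e^{-\varepsilon T}.
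\end{equation}
Next, $\E L_T(-h)=1$ implies $\E[e^{hN_T};Q_T\le cT]\le e^{h^2cT/2}$ for all real $h$. Hence
\begin{equation}\label{eq:Ntail}
\Pb(|N_T|>y,\ Q_T\le cT)\le2e^{-y^2/(2cT)}.
\end{equation}
On the event $\Omega_T=\{Q_T\le cT,\ |N_T|\le\varepsilon T,\ |X_T|\le e^{\varepsilon T}\}$ we have $L_T(-b)\ge e^{-b\varepsilon T-b^2cT/2}$. Therefore
$$
\Pb^T_\vt(\Omega_T)\le e^{b\varepsilon T+b^2cT/2}\,\Pb^T_{-a}(\Omega_T)\le C\exp\big(-(a-b^2c/2-(1+b)\varepsilon)T\big).
$$
For small $\varepsilon$, this bound together with \eqref{eq:end} and \eqref{eq:Ntail} proves \eqref{eq:small}.

\medskip\noindent
\textbf{Step 2: strong consistency.} For $T'<T$, extension by zero embeds $\cH_{T'}$ in $\cH_T$ and commutes with $A$. Hence $Q_{T'}\le Q_T$ almost surely. By \eqref{eq:small} and the Borel--Cantelli lemma along the integers, $\liminf Q_T/T\ge c$. Letting $c\uparrow1/(2\vt)$ gives the first claim in (a).

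For $h>0$, the density processes $L_T(\pm h)$ are positive martingales in $T$, so they are almost surely bounded. Thus $|N_T|\le hQ_T/2+C_h(\omega)$, and $\limsup|N_T|/Q_T\le h/2$. Letting $h\downarrow0$ completes the proof of (a).

\medskip\noindent
\textbf{Step 3: moments.} If $Q_T>cT$ and $|N_T|/Q_T\ge y$, then one of $L_T(\pm y)$ is at least $e^{y^2cT/2}$. By Markov's inequality,
$$
\Pb\big(\sqrt T|\hat\vt_T-\vt|\ge x,\ Q_T>cT\big)\le2e^{-cx^2/2}.
$$
It remains to treat the event $\{Q_T\le cT\}$. The range of $A$ contains every $g\in C^2[0,T]$ with $g(T)=0$. The variables $\xi(g)=-\int g'\xi\,dt$ approximate each $\xi_t$ in $L^2$, so $A$ has dense range.

Fix $T_0$ with $\cH_{T_0}\ne\{0\}$. On this space $A$ has infinite rank. Otherwise it would be a surjective nilpotent map of a nonzero finite-dimensional space. Hence $Q_{T_0}=\sum s_j^2Z_j^2$ has negative moments of all orders. For $T\ge T_0$, H\"older's inequality gives
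$$
\E\big[|N_T/Q_T|^p;Q_T\le cT\big]^3\le\E\big[|N_T|^{3p};Q_T\le cT\big]\ \E Q_{T_0}^{-3p}\ \Pb(Q_T\le cT).
$$
This is exponentially small by \eqref{eq:Ntail} and \eqref{eq:small}. The first claim in (b) follows.

\medskip\noindent
\textbf{Step 4: limits along subsequences.} Consider any sequence $T_n\to\infty$ along which $I_T/T\to\ell$. By (a) and Fatou's lemma, $\ell\in[1/(2\vt),\infty]$. We shall show that, along a further subsequence:
\begin{itemize}
\item if $\ell=1/(2\vt)$, then $(N_T/\sqrt T,Q_T/T)\law(\sqrt\ell\,\zeta,\ell)$ with $\zeta$ standard normal;
\item if $\ell>1/(2\vt)$, then $\lim T\,\E(\hat\vt_T-\vt)^2<2\vt$.
\end{itemize}
With the uniform integrability from Step 3, these two statements imply the rest of (b) and all of (c).

Suppose $\ell=\infty$. The variable $N_T/\sqrt{I_T}$ has variance one. Also
$$
\E e^{-uQ_T/I_T}=\prod(1+2us_j^2/I_T)^{-1/2}\le(1+2u)^{-1/2},
$$
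so $I_T/Q_T$ is tight. Thus $\sqrt TN_T/Q_T\to0$ in probability, and in $L^2$ by Step 3.

Suppose $\ell<\infty$. Write $K_n=A/\sqrt{T_n}=\sum_js_j\langle\cdot,v_j\rangle u_j$, where the $s_j$ now denote the singular values of $K_n$ in decreasing order. The $u_j$ are complete because $A$ has dense range. Apply the Gram--Schmidt procedure to $u_1,v_1,u_2,v_2,\dots$, and use the resulting basis to identify $\cH_{T_n}$ with $\ell^2$. Only laws matter, so we may use one Gaussian sequence $(Z_j)$ for all $n$. If $P_m$ is the projection on the first $m$ coordinates, then
$$
\|K_n-P_{2m}K_nP_{2m}\|_\op\le2s_{m+1}\le2\|K_n\|_\HS/\sqrt m\le C/\sqrt m .
$$
Hence a subsequence converges in operator norm to some $K$. The limit is Hilbert--Schmidt by Fatou's lemma. It is quasi-nilpotent, since a nonzero eigenvalue would be isolated in the spectrum and would persist under small perturbations.

Put $R_n=K_n-K$ and $q=\ell-\|K\|_\HS^2$. The sequence $R_n$ is bounded in Hilbert--Schmidt norm and tends to zero in operator norm. So it tends to zero weakly in the Hilbert--Schmidt space, and
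$$
\|R_n\|_\HS^2\to q,\qquad \tr R_n^2=\tr K_n^2-\tr K^2-2\tr(KR_n)\to0,\qquad \|K_nK_n^*-KK^*\|_\HS\to0 .
$$
By \eqref{eq:NQ}, $\sQ(K_n)\to q+\sQ(K)$ in $L^2$. Since $\Pb(\sQ(K)<\varepsilon)>0$ for every $\varepsilon>0$, \eqref{eq:small} forces
$$
q\ge1/(2\vt).
$$
By \eqref{eq:NQ} and Lemma \ref{lem:edge}, $\sN(R_n)\law\mathcal N(0,q)$. For fixed $m$, replacing $R_n$ by $(\Id-P_m)R_n(\Id-P_m)$ changes $\sN(R_n)$ by $o(1)$ in $L^2$ and makes it independent of $Z_1,\dots,Z_m$. The variables $\sN(K)$ and $\sQ(K)$ are $L^2$ limits of functions of finitely many $Z_j$. Consequently
\begin{equation}\label{eq:limit}
\big(N_T/\sqrt T,\ Q_T/T\big)\law\big(\sqrt q\,\zeta+\sN(K),\ q+\sQ(K)\big),
\end{equation}
with $\zeta$ standard normal and independent of $(Z_j)$. If $\ell=1/(2\vt)$, then $q=\ell$ and $K=0$, which is the first statement.

For the second, put $y=\sN(K)^2/q$ and $u=1+2\sQ(K)/q$. By \eqref{eq:limit} and Step 3,
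$$
\lim T\,\E(\hat\vt_T-\vt)^2=\E\frac{q+\sN(K)^2}{(q+\sQ(K))^2}=\frac1q\,\E\frac{4(1+y)}{(1+u)^2}.
$$
By (F2) and (F3), $\E e^{-h\sN(K)-h^2\sQ(K)/2}=1$ for all real $h$. Integrating in $h$ against $\mathcal N(0,2/q)$ gives
$$
\E\big[u^{-1/2}e^{y/u}\big]=1 .
$$
The inequality $z\le e^{z-1}$ at $z=(1+y)/u$ yields
$$
\frac{4(1+y)}{(1+u)^2}\le\chi(u)\,u^{-1/2}e^{y/u},\qquad \chi(u)=\frac{4u^{3/2}e^{1/u-1}}{(1+u)^2}.
$$
Here $\chi(1)=1$ and
$$
(\log\chi)'(u)=-\frac{u^2-u+2}{2u^2(1+u)}<0 .
$$
So the limit risk is at most $1/q\le2\vt$, and it is strictly less than $1/q$ if $K\ne0$. If $\ell>1/(2\vt)$, then $K\neq0$ or $q>1/(2\vt)$. In both cases the limit is less than $2\vt$. \qed

\subsubsection{Proof of Theorem \ref{th:asym}}

Put $\Sigma=(A+A^*)/2$, so that $N_T=\sN(\Sigma)$ and $2\tr\Sigma^2=I_T$. By Lemma \ref{lem:key}, any fixed product of two or more factors $A$, $A^*$ has trace $O(T)$.

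\medskip\noindent
\textbf{Step 1: parts (a) and (b).} The formula for $I_T$ is part of Lemma \ref{lem:key}. By (F1) and \eqref{eq:NQ},
\begin{equation}\label{eq:Lp}
\|N_T\|_{L^p}+\|Q_T-I_T\|_{L^p}=O(\sqrt T).
\end{equation}
Lemma \ref{lem:edge}, applied to $\Sigma/\sqrt{I_T}$, gives $N_T/\sqrt{I_T}\law\mathcal N(0,1)$. With \eqref{eq:lik} this proves (a).

Let $\|A\|_\op\le C_0$ and fix $k>p$. By concavity of the logarithm, as soon as $I_T\ge2kC_0^2$,
$$
\E e^{-uQ_T/T}\le(1+2uC_0^2/T)^{-I_T/(2C_0^2)}\le\big(1+uI_T/(kT)\big)^{-k},\qquad u>0 .
$$
Integrating against $u^{p-1}du$ gives
\begin{equation}\label{eq:neg}
\|T/Q_T\|_{L^p}=O(1).
\end{equation}
By \eqref{eq:Lp} and \eqref{eq:neg}, the last term in
$$
\hat\vt_T-\vt=-\frac{N_T}{I_T}+\frac{N_T(Q_T-I_T)}{I_TQ_T}
$$
is $O(T^{-1})$ in every $L^p$. Since $\E(N_T/I_T)^2=1/I_T$, part (b) follows.

\medskip\noindent
\textbf{Step 2: part (c).} Let $F_T(x)=\Pb(\sqrt{I_T}(\hat\vt_T-\vt)\le x)$. Since $Q_T=I_T+\sN(AA^*)>0$,
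$$
F_T(x)=\Pb(\sN(M_x)\le x),\qquad M_x=-\frac{\Sigma}{\sqrt{I_T}}-\frac{x\,AA^*}{I_T}.
$$
By Lemma \ref{lem:key},
$$
\varepsilon_T:=I_T^{-3/2}\tr(A^2A^*)=(2\vt T)^{-1/2}+O(T^{-1}).
$$
We have $\tr(\Sigma AA^*)=\tr(A^2A^*)$. Since $\tr A^3=0$, we also have $8\tr\Sigma^3=6\tr(A^2A^*)$. Hence, uniformly for $|x|\le\log T$, $\|M_x\|_\op=O(T^{-1/2})$ and
$$
\sigma_x^2:=2\tr M_x^2=1+4x\varepsilon_T+O(x^2/T),\qquad 8\tr M_x^3=-6\varepsilon_T+O(|x|/T).
$$
Apply Lemma \ref{lem:edge} to $M_x/\sigma_x$ at the point $z=x/\sigma_x=x-2\varepsilon_Tx^2+O(|x|^3/T)$. For large $T$ we have $|z|\ge|x|/2$, so the Gaussian factors absorb all powers of $x$ in the Taylor remainders. This gives
\begin{align*}
F_T(x)&=\Phi(x)-2\varepsilon_Tx^2\varphi(x)+\varepsilon_T(x^2-1)\varphi(x)+O(T^{-1})\\
&=\Phi(x)-\varepsilon_T(1+x^2)\varphi(x)+O(T^{-1}).
\end{align*}
In particular $F_T(-\log T)$ and $1-F_T(\log T)$ are $O(T^{-1})$. By monotonicity the expansion extends to all $x$.

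Since $\sqrt{2\vt I_T/T}=1+O(T^{-1})$, we may replace $\sqrt{I_T}$ by $\sqrt{T/(2\vt)}$, which gives \eqref{eq:edge}. The maximum of $(1+x^2)\varphi(x)$ is $2\varphi(1)=\sqrt{2/(\pi e)}$, and the formula for the Kolmogorov distance follows. \qed

\subsubsection{Proof of Theorem \ref{th:practical}}

By \eqref{eq:UU}, $\sN(UU^*-\Id)=4\vt^2(Q_T-I_T)-4\vt N_T$. Therefore
$$
\frac T{2Q_T}-\hat\vt_T=\frac{T-2\vt Q_T+2N_T}{2Q_T}=\frac1{2Q_T}\Big(T-2\vt I_T-\frac{\sN(UU^*-\Id)}{2\vt}\Big).
$$
This is $O(T^{-1})$ in every $L^p$, by Lemma \ref{lem:key}, (F1) and \eqref{eq:neg}.

The variable $J_T-Q_T$ is nonnegative by Lemma \ref{lem:reg}. Its mean is $O(\log^2T)$ by Lemmas \ref{lem:J} and \ref{lem:key}. It belongs to the sum of the chaoses of order at most two, so (F1) gives $\|J_T-Q_T\|_{L^p}=O(\log^2T)$. Since
$$
0\le\frac T{2Q_T}-\vt_T^*\le\frac{T(J_T-Q_T)}{2Q_T^2},
$$
the bound on $\vt^*_T-\hat\vt_T$ follows from \eqref{eq:neg}. The limit law, the convergence of moments and the efficiency then follow from Theorem \ref{th:asym}(b).

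Finally, let $\xi=W+S^H$. The estimates above give $\|J_n-n/(2\vt)\|_{L^4}=O(\sqrt n)$. So $J_n/n\to1/(2\vt)$ almost surely along the integers. Since $w\ge1$, the triangle inequality and Plancherel's theorem give
$$
\big(\sqrt{J_T}-\sqrt{J_n}\big)^2\le\int_n^{n+1}X_t^2\,dt,\qquad n\le T\le n+1 .
$$
We have $X_T=\xi(v_1)$, so $\sup_t\E X_t^2<\infty$ by \eqref{eq:v}. The right side is thus bounded in $L^2$, and it is $o(n)$ almost surely by the Borel--Cantelli lemma. Hence $J_T/T\to1/(2\vt)$ and $\vt_T^*\to\vt$ almost surely. \qed

\end{document}
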